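# Global optimality from local minimizers under control complementarity constraints

Claude

*Autonomous unpublished manuscript*

### The Fischer–Burmeister penalty for small control costs

**Abstract.** Linear-quadratic optimal control problems with a complementarity constraint on two $H^1$-controls are considered. The control-to-observation operator is assumed to be smoothing and to satisfy a positivity condition. It is shown that, for small control costs and a range of large penalty parameters, every local minimizer of the Fischer–Burmeister penalized problem is nearly globally optimal. On box domains, path-following with descent to second-order stationary points solves the problem globally, up to an error which vanishes with the control costs. For an elliptic model with one-dimensional controls, the admissible growth of the penalty parameter is determined exactly. In that model, the constrained problem itself and two other penalizations have local minimizers which stay far from optimal.

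## 1 Introduction

Mathematical problems with complementarity constraints (MPCCs) have a combinatorial feasible set. The convergence theory of local methods is therefore phrased in terms of stationarity, see [11]. Second-order information on the subproblems can improve the type of stationarity, see, e.g., [12], but it does not ordinarily bound the distance to the optimal value.

Clason, Deng, Mehlitz, and Prüfert [3] studied optimal control problems in which two controls from $H^1(\Omega)$ are complementary. They penalized the constraint by the square of the *Fischer–Burmeister function* [8],
$$\phi(a,b):=\sqrt{a^2+b^2}-a-b,$$
and proved that global minimizers of the penalized problems accumulate at global solutions. These subproblems are nonconvex. The authors asked whether a method based on their KKT points can be justified, and suggested that nearly strongly stationary points may be all that can be expected. Further penalty schemes are analyzed in [7] and, for switching constraints, in [4]. To the best of the author's knowledge, no available result shows that an arbitrary local minimizer of such a subproblem has a nearly optimal value.

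In this paper, such a result is proved for smoothing operators with a positivity property (Assumption 2.1), in any dimension. Let $\sigma$ be the penalty parameter, and let $\kappa$ be the measure of the control costs defined in (2.1).

- If $\sigma\to\infty$ and $\sigma^2\kappa\to0$, then **all** second-order stationary points of the penalized problems are asymptotically globally optimal (Theorem 5.2). Under uniform positivity, the error is at most $C(\sigma^2\kappa)^\gamma+C/\sigma$ with an explicit $\gamma>0$.
- On box domains, let the control costs be fixed and drive $\sigma$ to infinity as in [3], descending to a second-order stationary point in each step. Then every weak accumulation point is feasible, and it is optimal up to an error which vanishes with $\kappa$, regardless of the starting point (Theorem 5.4).
- For the state equation of the experiments in [3], with $L^2$-weight $\alpha$ and $H^1$-weight $\varepsilon$, the condition in the first item reads $\sigma^2(\alpha+\varepsilon^{2/3})\to0$. It is also necessary if the conclusion is to hold for all targets (Theorem 6.1).

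Small control costs are the regime of those experiments, where $\alpha=0$ and $\varepsilon=10^{-8}$. In this regime, nearly optimal controls can also be built by solving a convex relaxation and approximating its solution by rapid switching, cf. [10, 17]. The present results need no such construction and concern every local minimizer of the unmodified penalty.

The mechanism is that $\phi^2$ has an indefinite Hessian on the entire open positive quadrant. A control which ought to be switched on is pushed slightly into this quadrant. The compact tracking term can offset the resulting negative curvature in only finitely many directions. The main difficulty is to exclude fine patterns held in place by the $H^1$-term.

Several known ideas enter this step. Derivatives of a solution are used as test functions, following [2, 13, 14, 19], and are combined with a function of Weinberger's type [20]. Points are selected by a doubling argument as in [16]. The exponent $2/3$ in Proposition 4.3 comes from the equation $\Delta u=u^{-2}$, see [6]. Segregation results related to Section 3.2 are known for the coupling $u^2v^2$, see [15, 18].

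The problem is stated in Section 2, and the penalty term is analyzed in Section 3. Directions of negative curvature are constructed in Section 4 and yield the main results in Section 5. Examples and sharpness are discussed in Section 6, followed by conclusions in Section 7.

**Basic notation.** Balls are denoted by $B_\rho(x)$, with $B_\rho:=B_\rho(0)$. For a set $A$, the symbols $|A|$, $\chi_A$, and $\operatorname{avg}_A$ denote its measure, its characteristic function, and the mean value over it. Furthermore, $z^\pm:=\max(\pm z,0)$, and $\|\cdot\|$ is the $L^2$-norm. The relation $a\asymp b$ means that $a$ equals $b$ times a factor lying between two positive constants. Generic positive constants are denoted by $c$ and $C$.

Standard elliptic theory [9] and Kato's inequality are used freely. The *mean value inequality* is the fact that $\Delta z\ge-C$ implies $z(x)\le\operatorname{avg}_{B_s(x)}z+Cs^2$.

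## 2 Problem setting and stationary points

Write $U=(u,v)$. The state-reduced problem of [3] is
$$f(U)+J(U)\to\min,\qquad U\in\mathbb C:=\{U\in H^1(\Omega)^2\mid 0\le u\perp v\ge0\text{ a.e.}\},\tag{OC}$$
where
$$f(U):=\tfrac12\|SU-y_{\rm d}\|_{\mathcal D}^2,\qquad J(U):=\tfrac{\alpha_1}2\|u\|^2+\tfrac{\alpha_2}2\|v\|^2+\tfrac\varepsilon2\|U\|_{H^1}^2 .$$

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^d$ is bounded and Lipschitz, $\mathcal D$ is a Hilbert space, and $y_{\rm d}\in\mathcal D$. The bounded linear operator $S\colon L^2(\Omega)^2\to\mathcal D$ has the following properties.

- **(A1)** $S^\star$ is bounded from $\mathcal D$ to $W^{1,p}(\Omega)^2$ for some finite $p\ge2$ with $p>d$. Set $\theta:=1-d/p$.
- **(A2)** There are $q\in\mathcal D$ and $\beta\ge0$ such that both components of $S^\star q$ are at least $\operatorname{dist}(\cdot,\operatorname{bd}\Omega)^\beta$ on $\Omega$.

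The parameters satisfy $\alpha_1,\alpha_2\in[0,1]$, $\varepsilon\in(0,1]$, and $\sigma\ge1$. Constants never depend on them.

For $\beta=0$, (A2) is a pre-dual Slater condition as in [5]. Examples are given in Section 6.

By (A1), $S$ is compact. With its singular values $s_1\ge s_2\ge\dots$, define
$$\kappa:=\max(\alpha_1,\alpha_2)+\min_{n\ge1}\bigl(\varepsilon n^{2/d}+s_n^2\bigr).\tag{2.1}$$
Then $\kappa\to0$ as $(\alpha_1,\alpha_2,\varepsilon)\to0$. With $Z$ ranging over the nonnegative pairs in $L^2(\Omega)^2$, set
$$f_0:=\inf_Zf(Z),\qquad \omega(t):=\inf_Z\Bigl(f(Z)+t\int_\Omega(Z_1+Z_2)\Bigr)-f_0 .$$
Thus, $f_0$ is a lower bound for the optimal value of (OC), and $\omega(t)\downarrow0$ as $t\downarrow0$. If $\beta=0$, then $\omega(t)\le Ct$, since $\int(Z_1+Z_2)\le\langle q,SZ\rangle$ is bounded along minimizing sequences.

Let $W:=\frac12\phi^2$ and $F(U):=\int_\Omega W(U)$. The penalized objective
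$$E_\sigma:=f+J+\sigma F$$
is continuously differentiable on $H^1(\Omega)^2$ and attains its minimum, see [3, Section 4]. A stationary point solves
$$\varepsilon\Delta U=\sigma\nabla W(U)+\operatorname{diag}(\alpha_1+\varepsilon,\alpha_2+\varepsilon)U+g,\qquad g:=S^\star(SU-y_{\rm d}),\tag{2.2}$$
with natural boundary conditions. In particular, it belongs to $C^1(\Omega)^2$.

**Definition 2.2.** The *index* of a stationary point $U$ is the supremum of the dimensions of the subspaces of $C_c^\infty(\{U\ne0\})^2$ whose nonzero elements satisfy
$$\|SZ\|_{\mathcal D}^2+2J(Z)+\sigma\int_\Omega D^2W(U)[Z,Z]<-\kappa\|Z\|^2.\tag{2.3}$$
A stationary point of index zero is called *second-order stationary*.

The left-hand side of (2.3) is the second derivative of $E_\sigma$ in the direction $Z$. Hence, every local minimizer is second-order stationary.

## 3 The penalty term

### 3.1 Pointwise properties

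The function $W$ is positively homogeneous of degree two. Away from the origin, it is smooth with bounded Hessian.

**Lemma 3.1.** Let $r:=\sqrt{a^2+b^2}>0$. The following statements hold, also with the roles of $a$ and $b$ exchanged.

1. $-\phi\asymp\min(a,b)$ and $|\nabla W|\le C|\phi|$. Both $W_a$ and $W_b$ have the sign of $\min(a,b)$.
2. $W_b\le b$. If $b\le a$, then $W_b\asymp b$. If $a,b\ge0$, then $b-W_b\le2b^2/r$.
3. $W_{ab}\ge0$ and $\det D^2W=(\phi/r)^3$. If $a,b>0$, then $W_{ab}>0>\det D^2W$.
4. If $|b|\le a$, then $W_a\asymp b^3/a^2$ and $|W_{aa}|\le C|b|^3/a^3$. If $0\le b\le a$, then $W_{aa}\le-cb^3/a^3$.

*Proof.* With $\mathsf c:=a/r$ and $\mathsf s:=b/r$, one computes
$$\nabla W=-\phi\,(1-\mathsf c,\,1-\mathsf s),\qquad D^2W=\nabla\phi\otimes\nabla\phi+\frac\phi r\,(-\mathsf s,\mathsf c)\otimes(-\mathsf s,\mathsf c).$$
This gives $W_{ab}=1-\mathsf c^3-\mathsf s^3$ and the determinant. If $a+b>0$, then $-\phi=2ab/(r+a+b)$. Otherwise, $\phi\asymp r\asymp-\min(a,b)$. Statements 1 and 3 follow.

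For $a,b\ge0$, one has $b(1-\mathsf s)\le-\phi\le b$. For $b<0$, one has $\phi\ge-b$ and $1-\mathsf s\ge1$. For $a<0\le b$, one has $W_b\le0$. Since $1-\mathsf s\asymp1$ for $b\le a$, statement 2 follows.

Finally, $1-\mathsf c\asymp\mathsf s^2$ for $|b|\le a$, and
$$W_{aa}=(1-\mathsf c)\bigl[(1-\mathsf c)-(\mathsf c+\mathsf s-1)(1+\mathsf c)\bigr].$$
The bracket is $O(|\mathsf s|)$. For $0\le b\le a$, it is at most $-\mathsf s/2$ because $1-\mathsf c\le(\sqrt2-1)\mathsf s$. This proves statement 4. ∎

### 3.2 Segregation

Fix $\Lambda>0$. A solution of $\Delta U=\nabla W(U)+h$ on a ball or on $\mathbb R^d$ is called *tame* if $u,v\ge-1$ and $|h|\le\Lambda$. Choose a smooth $\xi\colon\mathbb R\to[0,1]$ with $\xi=0$ on $(-\infty,1]$ and $\xi=1$ on $[2,\infty)$, and set
$$m:=\min(u,v)+2,\qquad\tilde u:=(u+2)\,\xi\Bigl(\frac{u+2}{v+2}\Bigr).$$
Note that $0\le u+2-\tilde u\le2m$.

**Lemma 3.2.** At distance at least $1$ from the boundary, a tame solution satisfies $|\nabla u|\le C(u+2)$ and
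$$\Delta u,\Delta v\ge-C,\qquad\Delta(\tilde u-C_0v)\le C,\qquad\Delta(u-\tilde u+C_0v)\ge cm-C.\tag{3.1}$$
The constants depend only on $d$ and $\Lambda$.

*Proof.* By Lemma 3.1, $|\Delta U|\le Cm$ and
$$\Delta u\ge cm\chi_{\{u\le v\}}-C,\qquad\Delta v\ge cm\chi_{\{v<u\}}-C.$$
Harnack's inequality and the interior gradient estimate give $|\nabla u|\le C(u+2)$ and $|\nabla v|\le C(v+2)$. As a function of $(u+2,v+2)$, $\tilde u$ is homogeneous of degree one, and its Hessian vanishes unless the two arguments are comparable. Hence, $|\Delta\tilde u|\le Cm\chi_{\{v<u\}}$, and (3.1) holds for large $C_0$. ∎

**Lemma 3.3.** Let $T\ge1$, $\rho_k\to\infty$, and $H_k\ge\rho_k^2$. Let $U_k$ be tame on $B_{T\rho_k}$, and put $U_k^*:=U_k(\rho_k\,\cdot)/H_k$. Assume that $v_k^*\le2$ and that $v_k^*(y_k)\ge1/3$ for some $y_k\to0$. Then, along a subsequence, the following holds on $B_{T/4}$.

1. $U_k^*$ is bounded in $L^\infty\cap H^1$, and $\rho_k^2\nabla W(U_k^*)$ is bounded in $L^1$.
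2. $U_k^*\to(u,v)\ge0$ in $L^2$. If point values are defined as limits of means over balls, then $uv=0$ everywhere, and $\limsup v_k^*(x_k)\le v(x)$ whenever $x_k\to x$.
3. $u$ is continuous, and $u_k^*\to u$ and $\min(u_k^*,v_k^*)\to0$ locally uniformly.

*Proof.* Rescale $\tilde u_k$ and $m_k$ in the same way. Then (3.1) persists, with $c\rho_k^2m_k^*$ in place of $cm$. Since $u_k^*-\tilde u_k^*+C_0v_k^*$ is bounded, $\rho_k^2m_k^*$ is bounded in $L^1_{\rm loc}(B_T)$.

By the mean value inequality, $v_k^*\ge1/8$ on a subset of $B_{1/8}$ whose measure is bounded below. Since $m_k^*\to0$ in $L^1_{\rm loc}$, this subset eventually contains a point where $u_k^*\le1$. The mean value inequality for $C_0v_k^*-\tilde u_k^*$ at this point bounds $u_k^*$ in $L^1(B_{T/2})$. Now $\Delta u_k^*,\Delta v_k^*\ge-C$ and Caccioppoli's inequality yield statement 1, as well as convergence to a limit with $uv=0$ a.e.

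Up to a quadratic polynomial, $u$ and $v$ are subharmonic. They are therefore upper semicontinuous, every point is a Lebesgue point, and $uv=0$ everywhere. For $x_k\to x$, the mean value inequalities give
$$\limsup v_k^*(x_k)\le v(x),\qquad(u-C_0v)^+(x)\le\liminf u_k^*(x_k)\le\limsup u_k^*(x_k)\le u(x).$$
As $(u-C_0v)^+=u$, the remaining assertions follow. ∎

The next estimate is needed only for the path-following method.

**Lemma 3.4.** There is $\vartheta=\vartheta(d,\Lambda)>0$ such that each tame solution on $\mathbb R^d$ satisfies, for $\rho\ge1$,
$$\operatorname{avg}_{B_\rho}m^2\le C\rho^{-2\vartheta}\operatorname{avg}_{B_{4\rho}}\bigl(\rho^2+|\nabla U|^2+m^2\bigr).$$

*Proof.* Put $\mathcal N(\rho):=\min(\sup_{B_\rho}u,\sup_{B_\rho}v)+2+\rho^2$. There is $L>1$ such that $\mathcal N(\rho)\le\frac12\mathcal N(L\rho)$ for all tame solutions and all $\rho\ge1$.

Otherwise, take counterexamples with $L_k\to\infty$, let $\rho_k$ be the larger radius, and set $H_k:=\mathcal N(\rho_k)$. By symmetry, one may assume $v_k^*\le1$ on $B_1$. Both $u_k^*$ and $v_k^*$ exceed $1/3$ somewhere in $B_{1/L_k}$. Lemma 3.3 gives $u(0),v(0)\ge1/3$, contradicting $uv=0$.

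Iteration around each point of $B_\rho$ yields $\sup_{B_\rho}m\le C\rho^{-2\vartheta}\mathcal N(2\rho)$. Testing the last inequality in (3.1), or its symmetric counterpart, gives $\operatorname{avg}_{B_\rho}m\le C\rho^{-2}\mathcal N(2\rho)$. Finally, the mean value and Poincaré inequalities show
$$\mathcal N(2\rho)\le C\operatorname{avg}_{B_{4\rho}}(\rho^2+m+\rho|\nabla U|).$$
These three bounds imply the claim. ∎

## 4 Directions of negative curvature

For $Z\in H^1$ with compact support in $\{U\ne0\}$, let
$$Q_U(Z):=\int|\nabla Z|^2+D^2W(U)[Z,Z].$$

### 4.1 Entire solutions

Two limit problems are treated first. Here, constants may depend on the solution, and $M(\rho):=1+\sup_{B_\rho}u$.

**Lemma 4.1.** Let $\lambda\ge0$, and let $u,v\in H^1_{\rm loc}(\mathbb R^d)$ be nonnegative, with $u$ continuous and $v$ bounded. Assume
$$\Delta u\ge-\lambda\ \text{ with equality on }\{u>0\},\qquad\Delta v\ge-1,\qquad\Delta(u-C_0v)\le C.\tag{4.1}$$
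If $\mathcal V(\rho):=|\{v>0\}\cap B_\rho|$ satisfies
$$\mathcal V(\rho)\le C\rho^{-2}\Bigl(\mathcal V(4\rho)+\int_{B_{4\rho}}|\nabla u|^2\Bigr)\qquad(\rho\ge1),\tag{4.2}$$
then $v=0$.

*Proof.* If the Laplacian of a locally integrable function is a measure, then its absolutely continuous part vanishes a.e. on each level set of the function, see [1, Theorem 1.1]. (For $d=1$, add a dummy variable.) Thus, $\Delta u=\mu-\lambda\chi_{\{u>0\}}$ with a singular measure $\mu\ge0$, and $\Delta v+\chi_{\{v>0\}}\ge0$. Comparing singular parts in (4.1) gives $\mu\le C_0(\Delta v+\chi_{\{v>0\}})$. Testing with a cut-off function yields
$$\mu(B_\rho)\le C\,\mathcal V(2\rho)\qquad(\rho\ge1).\tag{4.3}$$

Let $\lambda>0$. Then $u$ is bounded by Lemma A.1. With $\mathcal P(\rho):=|\{u>0\}\cap B_\rho|$, testing the equation for $u$ gives
$$\int_{B_\rho}|\nabla u|^2\le C\mathcal P(2\rho),\qquad\lambda\mathcal P(\rho)\le\mu(B_{2\rho})+C\rho^{-2}\mathcal P(2\rho).$$
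Hence, $(\mathcal V+\mathcal P)(\rho)\le C\rho^{-2}(\mathcal V+\mathcal P)(32\rho)$. Finitely many iterations, starting from the bound $C\rho^d$, show $\mathcal V(\rho)\to0$ as $\rho\to\infty$. Thus, $v=0$.

Let $\lambda=0$. Caccioppoli's inequality and two applications of (4.2) give $\mathcal V(\rho)\le C\rho^{d-4}M(32\rho)^2$. By (4.3) and Lemma A.1, $M(\rho)\le C\rho^{1/4}$. In particular, $\mathcal V(\rho)\le C\rho^{d-3}$.

Suppose that $\mathcal V(\rho)\le C\rho^a$ with $0\le a\le d-3$. The spherical means satisfy $\bar u'(\rho)=c\rho^{1-d}\mu(B_\rho)$, so they increase to a finite limit $L$. Moreover, $u\le L$ and $\int_{B_\rho}(L-u)\le C\rho^{a+2}$. Testing
$$\Delta(L-u)^2=2|\nabla u|^2-2(L-u)\mu$$
gives $\int_{B_\rho}|\nabla u|^2\le C\rho^a$. By (4.2), $a$ may be replaced by $a-2$. After finitely many steps, the exponent is negative, and $v=0$. ∎

**Lemma 4.2.** Let $\lambda\ge0$, and let $U$ solve $\Delta U=\nabla W(U)-(\lambda,1)$ on $\mathbb R^d$. Assume that $u\ge0$, that $v\ge1/2$ is bounded, and that $Q_U\ge0$. Then, for each $K>0$,
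$$\inf_{\rho\ge1}\frac{|\{u\le K\}\cap B_{5\rho}|}{\int_{B_\rho}(2+u)^{-3}}=0 .$$

*Proof.* The solution is smooth, and $\Delta U$ is bounded. If $u(x_j)$ is bounded, Harnack's inequality shows that a subsequence of $U(x_j+\cdot)$ converges in $C^1_{\rm loc}$ to a solution with the same properties.

If $u$ had a zero, then $\Delta u\le u$ would force $u\equiv0$, and $\Delta v=-1$ would contradict the boundedness of $v$. Applying this also to limits of translates gives $\inf u>0$.

Differentiating the system and using Kato's inequality, one obtains the measures
$$\nu_i:=\Delta|\partial_iv|-W_{bb}|\partial_iv|+W_{ab}|\partial_iu|\ \ge\ W_{ab}\bigl(|\partial_iu|+\operatorname{sgn}(\partial_iv)\,\partial_iu\bigr)\ \ge\ 0 .$$
There are $\rho_1,c>0$ such that
$$\sum\nolimits_i\nu_i(B_{\rho_1}(x))\ge c\qquad\text{whenever }u(x)\le K.\tag{4.4}$$
Otherwise, some limit of translates has $\nu_i=0$ for all $i$. For this limit, $\Delta|\partial_iv|\le C|\partial_iv|$, so $\partial_iv$ vanishes either identically or nowhere. Since $W_{ab}>0$, one has $\partial_iu\equiv0$ in the first case and $\partial_iu\,\partial_iv\le0$ in the second. After reflections, $u$ is nonincreasing and $v$ is nondecreasing in every variable. Translates by $(j,\dots,j)$ then converge to a constant solution in the open positive quadrant with $Q\ge0$. Dilating test functions gives $D^2W\ge0$ there, contradicting Lemma 3.1(3).

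Put $\mathcal V(\rho):=|\{u\le K\}\cap B_\rho|$. For $\rho\ge2\rho_1$, choose a maximal $1$-separated subset $\{x_1,\dots,x_n\}$ of $\{u\le K\}\cap B_\rho$. Let $\zeta:=\sum_j\zeta_0(\cdot-x_j)$, where $\zeta_0\in C_c^\infty(B_{2\rho_1})$ is nonnegative and equals $1$ on $B_{\rho_1}$. Then $\mathcal V(\rho)\le Cn$ and $Q_U((0,\zeta))\le Cn$.

Let $\eta\in C_c^\infty(B_{3\rho})$ be a cut-off function equal to $1$ on $B_{2\rho}$, and set $X_i:=\eta\,(|\partial_iu|,-|\partial_iv|)$. Since $W_{ab}\ge0$ and $\partial_iU$ solves the linearized system,
$$Q_U(X_i)\le Q_U(\eta\,\partial_iU)=\int|\partial_iU|^2|\nabla\eta|^2 .$$
The bilinear form of $Q_U$, applied to $X_i$ and $(0,\zeta)$, equals $\int\zeta\,\mathrm d\nu_i$. Thus, (4.4) and the Cauchy–Schwarz inequality for $Q_U$ give
$$\mathcal V(\rho)\le Cn\le C\rho^{-2}\int_{B_{3\rho}}|\nabla U|^2.\tag{4.5}$$

If $\lambda>0$, then $u$ is bounded by Lemma A.1, and so is $\nabla U$. The quotient in the assertion is then $O(\rho^{-2})$.

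Let $\lambda=0$, so that $\Delta u=W_a\asymp(2+u)^{-2}$. By Lemma 3.1(2), $|\Delta v-(v-1)|\le C/u$. Testing with $v-1$ times a squared cut-off function yields
$$\int_{B_\rho}|\nabla v|^2\le C\int_{B_{2\rho}}\Delta u+C\rho^{d-2}\le C\rho^{d-2}M(4\rho).$$
Together with Caccioppoli's inequality for $u$, (4.5) gives $\mathcal V(\rho)\le C\rho^{d-4}M(12\rho)^2$ for $\rho\ge1$.

If the assertion fails, then $\int_{B_\rho}(2+u)^{-3}\le C\mathcal V(5\rho)$ for all $\rho\ge1$. By Hölder's inequality,
$$\int_{B_\rho}\Delta u\le C\rho^{d/3}\mathcal V(5\rho)^{2/3}\le C\rho^d\bigl(M(60\rho)/\rho^2\bigr)^{4/3}.$$
Lemma A.1 gives $M(\rho)\le C\rho^{1/4}$. Hence,
$$c\rho^{d-3/4}\le\int_{B_\rho}(2+u)^{-3}\le C\rho^{d-7/2},$$
which is impossible for large $\rho$. ∎

### 4.2 Solutions on large balls

**Proposition 4.3.** There is $\delta=\delta(d,p)>0$ with the following property. Let $R\ge1/\delta$, let $A$ be a diagonal matrix with entries in $[0,R^{-2}]$, and let $U\in H^1(B_R)^2$ solve
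$$\Delta U=\nabla W(U)+AU+h .$$
Assume that, for some constant $h^0\ge-1$,
$$|h-(h^0,-1)|\le\delta,\qquad R^\theta\|\nabla h\|_{L^p(B_R)}\le\delta,\qquad\operatorname{avg}_{B_R}|U|\le\delta R^{2/3}.$$
Then some $Z\in C_c^\infty(B_R\cap\{U\ne0\})^2$ satisfies $Q_U(Z)<-3R^{-2}\|Z\|^2$.

*Proof.* Suppose there is a sequence of counterexamples with $\delta\to0$. Its index is suppressed, and subsequences are taken as needed. By density,
$$Q_U(Z)\ge-3R^{-2}\|Z\|^2\tag{4.6}$$
for all $Z\in H^1$ with compact support in $\{U\neq0\}$. On this set, $U\in W^{3,p}_{\rm loc}\subset C^2$.

*Step 1: pointwise bounds.* A function $z\ge0$ with $\Delta z\ge z$ on $B_R$ satisfies $z\le Ce^{-cR}\operatorname{avg}_{B_R}z$ on $B_{0.9R}$. Since $W_b\le v$, this applies to $z=(\frac34-v)^+$. Hence, $v\ge1/2$ on $B_{0.9R}$. It follows that $\Delta u^+\ge-2$ there. The mean value inequality on balls of radius $tR$, with $t$ arbitrarily small, gives $u^+=o(R^2)$ on $B_{0.8R}$.

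Suppose that $h^0\ge2c>0$ along the sequence. Then $\Delta u\ge c$ on $\{u>0\}\cap B_{0.9R}$. If $u(x)>0$ for some $x\in B_{R/2}$, the maximum principle for $u-\frac c{2d}|\cdot-x|^2$ on $\{u>0\}\cap B_{R/4}(x)$ contradicts $u^+=o(R^2)$. Thus, $u\le0$ and $\Delta v\le R^{-2}v-\frac12$ on $B_{R/2}$. Testing with a cut-off function contradicts the bound on $\operatorname{avg}|U|$.

Consequently, $h^0\to-\lambda$ with $\lambda\in[0,1]$. The exponential estimate for $z=(-\sup h_1^+-u)^+$ gives $u\ge-o(1)$ on $B_{0.9R}$. Then $\Delta v\ge-C$, and $v=o(R^2)$ follows as for $u^+$. In summary, uniformly on $B_{R/2}$,
$$u\ge-o(1),\qquad v\ge\tfrac12,\qquad|U|=o(R^2),\qquad h+AU\to-(\lambda,1).\tag{4.7}$$
In particular, $U$ is tame there.

*Step 2: $v$ is bounded on $B_{R/4}$.* Assume the contrary, and choose $T\to\infty$ with $T^2\sup_{B_{R/2}}v=o(R^2)$. Start at points of $B_{R/4}$ where $v\to\infty$. Whenever $v$ more than doubles within distance $T\sqrt v$ of the current point, move to such a point. The step lengths grow geometrically, so their sum is $o(R)$. The process ends at a point $x_*$ with
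$$H:=v(x_*)\to\infty,\qquad v\le2H\ \text{ on }B_{T\sqrt H}(x_*)\subset B_{R/2}.$$
The function $U^*:=U(x_*+\sqrt H\,\cdot)/H$ solves $\Delta U^*=H\nabla W(U^*)+h^*$ with $h^*\to-(\lambda,1)$. Since $H=o(R^2)$, (4.6) becomes
$$\int|\nabla Z|^2+HD^2W(U^*)[Z,Z]\ge-o(1)\|Z\|^2.\tag{4.8}$$

Lemma 3.3 and a diagonal argument give a limit $U^\infty$ on $\mathbb R^d$ with $v^\infty\le2$ and $v^\infty(0)\ge1$. Moreover, $\nabla h^*\to0$ in $L^2_{\rm loc}$, because $H^{\theta/2}\|\nabla h\|_{L^p}\le\delta$ and $HA\to0$.

The inequalities in (4.1) hold for $U^\infty$ by (3.1) and (4.7). On compact subsets of $\{u^\infty>0\}$, one has $v^*/u^*\to0$ uniformly. There, Lemma 3.1 gives $H|W_a|\le o(1)H|W_b|\to0$ in $L^1$. Hence, all of (4.1) holds.

To verify (4.2), fix $t>0$ and set
$$\psi_1:=|\nabla u^*|,\qquad\psi_2:=\Bigl(|\nabla v^*|^2+\tfrac1d(v^*-t)^+\Bigr)^{1/2}.$$
On $\{v^*>t\}$, one has $\nabla\psi_2=(D^2v^*+\frac1{2d}I)\nabla v^*/\psi_2$. Thus, both functions are locally Lipschitz, and
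$$|\nabla\psi_1|^2+|\nabla\psi_2|^2\le|D^2U^*|^2+\tfrac1d\chi_{\{v^*>t\}}\bigl(\Delta v^*+\tfrac14\bigr).$$
Insert $Z=\eta\,(\psi_1,-\psi_2)$ with $\eta\in C_c^\infty(\mathbb R^d)$ into (4.8). Use $W_{ab}(\psi_1\psi_2+\nabla u^*\cdot\nabla v^*)\ge0$ and the identity
$$\tfrac12\Delta|\nabla U^*|^2=|D^2U^*|^2+H\sum\nolimits_iD^2W[\partial_iU^*,\partial_iU^*]+\nabla h^*:\nabla U^*,$$
tested with $\eta^2$. The result is
$$-o(1)\le\int(\psi_1^2+\psi_2^2)|\nabla\eta|^2+\frac1d\int_{\{v^*>t\}}\Bigl[\eta\nabla\eta\cdot\nabla v^*+\eta^2\Bigl(h_2^*+\tfrac14+HW_b+HW_{bb}(v^*-t)\Bigr)\Bigr].$$
On $\{v^*>t\}\cap\operatorname{supp}\eta$, one has $u^*/v^*\to0$ uniformly by Lemma 3.3(3). By Lemma 3.1, the two terms containing $H$ are bounded by $o(1)H|W_a|$, so their integrals tend to zero. Young's inequality and $h_2^*\to-1$ yield
$$\frac1{2d}\int_{\{v^*>t\}}\eta^2\le\int\bigl(2|\nabla U^*|^2+v^*\bigr)|\nabla\eta|^2+o(1).\tag{4.9}$$

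Since $U^*\cdot\nabla W(U^*)=2W(U^*)\ge0$, one has $|\nabla U^*|^2\le\frac12\Delta|U^*|^2-h^*\cdot U^*$. By (4.1), $\frac12\Delta(u^\infty)^2+\lambda u^\infty=|\nabla u^\infty|^2$. Hence, for every nonnegative test function $\zeta$,
$$\limsup\int\zeta|\nabla U^*|^2\le\int\zeta|\nabla u^\infty|^2+\tfrac12(v^\infty)^2\Delta\zeta+\zeta v^\infty .$$
Let $\eta$ cut off between $B_\rho$ and $B_{2\rho}$, and let $\zeta$ cut off between $B_{2\rho}$ and $B_{4\rho}$. Passing to the limit in (4.9) by Fatou's lemma and then letting $t\downarrow0$ gives (4.2). Lemma 4.1 now contradicts $v^\infty(0)\ge1$.

*Step 3: conclusion.* Let $v\le\bar v$ on $B_{R/4}$, and put $K:=\bar v+1$ and $N:=\{u\le K\}$. Let $\eta$ cut off between $B_{R/16}$ and $B_{R/8}$. Insert $Z=(\eta\,\xi(u-\bar v+1),0)$ into (4.6). Lemma 3.1(4), $v\ge1/2$, and the gradient bound in Lemma 3.2 give
$$\mathcal I:=\int\eta^2(2+u)^{-3}\le C_1R^{d-2}+C_1\int_N\eta^2.\tag{4.10}$$

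There is $\rho_0$ such that, far enough along the sequence, each $x\in N\cap B_{R/8}$ admits a radius $\rho\in[1,\rho_0]$ with
$$|N\cap B_{5\rho}(x)|\le\frac1{4C_1}\int_{B_\rho(x)}(2+u)^{-3}.$$
Indeed, translates centered at violating points, with $\rho_0\to\infty$, would converge in $C^1_{\rm loc}$ to a solution contradicting Lemma 4.2.

By Vitali's covering lemma, there are disjoint balls of this kind whose fivefold enlargements cover $N\cap B_{R/8}$. On each of them,
$$\sup\nolimits_{B_{5\rho}(x)}\eta^2\le2\inf\nolimits_{B_\rho(x)}\eta^2+C\rho_0^2R^{-2}.$$
Summation gives $C_1\int_N\eta^2\le\frac12\mathcal I+CR^{d-2}$, so (4.10) implies $\mathcal I\le CR^{d-2}$. By Jensen's inequality,
$$cR^{2/3}\le\operatorname{avg}_{B_{R/16}}(2+u)\le2+C\delta R^{2/3}.$$
This is impossible as $\delta\to0$ and $R\to\infty$. ∎

## 5 Global optimality and convergence results

### 5.1 The penalized problems

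To any $U\in H^1(\Omega)^2$, associate the feasible pair
$$\hat U:=\bigl((u^+-v^+)^+,\,(v^+-u^+)^+\bigr)\in\mathbb C .$$
Pointwise inspection shows $J(\hat U)\le2J(U)$ and $\|U-\hat U\|^2\le CF(U)$.

**Lemma 5.1.** Every stationary point $U$ of $E_\sigma$ satisfies
$$\langle g,U\rangle+2J(U)+2\sigma F(U)=0,\tag{5.1}$$
$$E_\sigma(U)+\|g\|_{W^{1,p}}+\int_\Omega\operatorname{dist}(\cdot,\operatorname{bd}\Omega)^\beta|U|\le C,\tag{5.2}$$
$$f(\hat U)\le f(U)+C\sqrt{F(U)}\le f(U)+\sigma F(U)+C/\sigma.\tag{5.3}$$

*Proof.* By homogeneity, (5.1) is the equation $E_\sigma'(U)[U]=0$. It can be written as
$$\|SU-\tfrac12y_{\rm d}\|_{\mathcal D}^2+2J(U)+2\sigma F(U)=\tfrac14\|y_{\rm d}\|_{\mathcal D}^2 .$$
This bounds $E_\sigma(U)$ and, by (A1), $g$. By (A2), the integral in (5.2) is at most $\langle q,SU\rangle+2\langle S^\star q,U^-\rangle$, and $\|U^-\|^2\le CF(U)$. Finally, (5.3) follows by expanding $f$ at $U$. ∎

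**Theorem 5.2.** Let Assumption 2.1 hold, and set $\gamma:=\theta/(3\theta+3d+3\beta+2)$. Let $U$ be a stationary point of $E_\sigma$ with finite index $i$. Then
$$\tau:=\max_{\overline\Omega}\max(g_1^-,g_2^-)\le C\bigl(\sigma^2(\kappa+\varepsilon i^{2/d})\bigr)^\gamma,\tag{5.4}$$
and
$$E_\sigma(U)\le f_0+\omega(\tau),\qquad f(\hat U)+J(\hat U)\le f_0+\omega(\tau)+C/\sigma.\tag{5.5}$$

*Proof.* By (5.2), $g$ is bounded in $C^{0,\theta}(\overline\Omega)^2$, and $\tau\le C$. To prove (5.4), assume by symmetry that $g_2(x_0)=-\tau<0$. Put $r:=c\tau^{1/\theta}\le1$ with $c$ small. Since $\Omega$ is Lipschitz, there is a ball $B$ of radius $r$ whose double lies in $\Omega\cap B_{Cr}(x_0)$. With $\delta$ from Proposition 4.3,
$$|g-g(x_0)|\le\delta\tau\ \text{ on }B,\qquad r^\theta\|\nabla g\|_{L^p}\le\delta\tau,\qquad\int_B|U|\le Cr^{-\beta}.$$
For a large constant $C_2$, define
$$R:=\bigl(C_2\,\sigma\tau^{-1}r^{-d-\beta}\bigr)^{3/2},\qquad e:=\sigma R^{-2},\qquad\ell:=\sqrt{\varepsilon/e}=R\sqrt{\varepsilon/\sigma}.$$
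Then $r^2e=c\,\sigma^{-2}\tau^{1/\gamma}$. It therefore suffices to exclude
$$\kappa+\varepsilon i^{2/d}\le c_2r^2e\tag{5.6}$$
for a small constant $c_2$.

Assume (5.6), and let $n$ attain the minimum in (2.1). Then $\kappa\le e$ and $(r/\ell)^2\ge(n^{2/d}+i^{2/d})/c_2$. Thus, $B$ contains at least $c(r/\ell)^d\ge2(n+i)$ disjoint balls of radius $\ell$. On at least half of them, $\operatorname{avg}|U|\le Cr^{-d-\beta}$.

For such a ball with center $x$, put
$$Y:=\frac\sigma\tau\,U\bigl(x+\sqrt{\varepsilon/\sigma}\,\cdot\bigr),\qquad h:=\frac1\tau\,g\bigl(x+\sqrt{\varepsilon/\sigma}\,\cdot\bigr),\qquad A:=\frac1\sigma\operatorname{diag}(\alpha_1+\varepsilon,\alpha_2+\varepsilon).\tag{5.7}$$
By (2.2), $\Delta Y=\nabla W(Y)+AY+h$ on $B_R$. For large $C_2$, all hypotheses of Proposition 4.3 hold with $h^0=g_1(x_0)/\tau$. Scaling back gives $n+i$ test functions with disjoint supports in $\{U\ne0\}$ such that
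$$\int\varepsilon|\nabla Z|^2+\sigma D^2W(U)[Z,Z]<-3e\|Z\|^2 .$$
This inequality extends to all nonzero elements of their span.

The elements of the span which are orthogonal to the first $n-1$ singular vectors of $S$ form a space of dimension at least $i+1$. They satisfy $\|SZ\|_{\mathcal D}^2\le s_n^2\|Z\|^2\le e\|Z\|^2$. The zero-order terms of $2J(Z)$ are also at most $e\|Z\|^2$. Hence, (2.3) holds on this space, contradicting the definition of $i$. This proves (5.4).

For any nonnegative $Z\in L^2(\Omega)^2$, convexity of $f$ and (5.1) give
$$f(U)+2J(U)+2\sigma F(U)\le f(Z)-\langle g,Z\rangle\le f(Z)+\tau\int_\Omega(Z_1+Z_2).$$
Taking the infimum and using $J(\hat U)\le2J(U)$ and (5.3) yields (5.5). ∎

**Corollary 5.3.** Let Assumption 2.1 hold with $\beta=0$. Every second-order stationary point $U$ of $E_\sigma$, and in particular every local minimizer, satisfies
$$\max\Bigl\{E_\sigma(U)-\min E_\sigma,\ (f+J)(\hat U)-\min_{\mathbb C}(f+J)\Bigr\}\le C(\sigma^2\kappa)^\gamma+\frac C\sigma .$$

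*Proof.* One has $\min_{\mathbb C}(f+J)\ge f_0$. Applying (5.3) to a global minimizer gives $\min E_\sigma\ge f_0-C/\sigma$. Now use Theorem 5.2 and $\omega(t)\le Ct$. ∎

Theorem 5.2 also describes the remaining stationary points. If $E_\sigma(U)$ exceeds $f_0$ by a fixed amount and $\sigma^2\kappa$ is small enough, then the index of $U$ is at least $c(\sigma^2\varepsilon)^{-d/2}$.

### 5.2 Path-following

The following scheme is the function space version of the method in [3], with two requirements added to the inner solver: descent and second-order stationarity.

> **Algorithm 1.**
>
> **S0** Fix $\Gamma>1$ and an increasing sequence $\sigma_k\to\infty$ with $1\le\sigma_1\le\Gamma$ and $\sigma_{k+1}\le\Gamma\sigma_k$. Choose any $U_0\in H^1(\Omega)^2$.
>
> **S1** For $k=1,2,\dots$, find a second-order stationary point $U_k$ of $E_{\sigma_k}$ with $E_{\sigma_k}(U_k)\le E_{\sigma_k}(U_{k-1})$.

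**Theorem 5.4.** Let Assumption 2.1 hold, and let $\Omega$ be a product of intervals. The iterates of Algorithm 1 are bounded in $H^1(\Omega)^2$. Each weak accumulation point $\bar U$ belongs to $\mathbb C$ and satisfies
$$(f+J)(\bar U)\le\min_{\mathbb C}(f+J)+\omega(C\kappa^{\gamma/2})+C\kappa^{\vartheta/4}.$$
Here, $\vartheta=\vartheta(d)>0$. The constant $C$ may depend on $\Gamma$, but not on $U_0$ or on the choices in **S1**.

*Proof.* First, it is shown that every stationary point $U$ of $E_\sigma$ satisfies
$$\sigma F(U)\le C\sigma^{-\vartheta}.\tag{5.8}$$
Even reflection extends $U$ to a periodic classical solution of (2.2). Rescale it as in (5.7), with $1+\max|g|$ in place of $\tau$. Then $|h|\le1$, and the entries of $A$ lie in $[0,2]$.

Evaluating the equations at minimum points and using Lemma 3.1(2) gives $Y_1,Y_2\ge-1$. Evaluating them at maximum points then gives $|AY|\le C$. Thus, $Y$ is tame with an absolute constant $\Lambda$. By (5.2), the mean of $|\nabla Y|^2+m^2$ over a period is at most $C\sigma$. Averaging Lemma 3.4 over all centers, with $\rho=\sqrt\sigma$, bounds the mean of $W(Y)$ by $C\sigma^{1-\vartheta}$. Scaling back yields (5.8).

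Boundedness of the iterates follows from (5.2). Since $F(U_k)\to0$ and $H^1(\Omega)$ embeds compactly into $L^2(\Omega)$, one has $\bar U\in\mathbb C$.

For $\kappa>1$, the asserted estimate follows from (5.2). Otherwise, choose $k$ with $\kappa^{-1/4}\le\sigma_k\le\Gamma\kappa^{-1/4}$. For $j>k$, descent, Theorem 5.2, and (5.8) give
$$E_{\sigma_j}(U_j)\le E_{\sigma_k}(U_k)+\sum_{l\ge k}(\sigma_{l+1}-\sigma_l)F(U_l)\le f_0+\omega(C\kappa^{\gamma/2})+C\int_{\sigma_k}^\infty s^{-1-\vartheta}\,\mathrm ds .$$
Weak lower semicontinuity of $f+J$ completes the proof. ∎

## 6 Examples

In each example, the state $y$ is observed in $L^2$ and has homogeneous Neumann boundary conditions. Condition (A2) is verified with a constant $q$. Let $\alpha_1=\alpha_2=\alpha$.

**Example 1.** Let $-\Delta y+y=\mathbf bu+\mathbf cv$ on a bounded convex domain in dimension $d\le3$, where $\mathbf b,\mathbf c$ are Lipschitz with positive lower bounds. By $H^2$-regularity, Assumption 2.1 holds with $p=6$ and $\beta=0$.

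**Example 2.** Let $\partial_ty-\Delta y=u(t)\mathbf b+v(t)\mathbf c$ on a bounded Lipschitz domain with $y(0)=0$, where $\mathbf b,\mathbf c\in L^2$ have positive integrals. Here, $\Omega=(0,T)$. Assumption 2.1 holds with $p=2$ and $\beta=1$. Since $s_n\le C/n$, one has $\kappa\le C(\alpha+\sqrt\varepsilon)$.

**Example 3.** The experiments in [3] use controls on $\Omega=(0,1)$ and the equation
$$-\Delta y+y=\chi_{\{x_2<1/4\}}u(x_1)+\chi_{\{x_2>3/4\}}v(x_1)\quad\text{on }(0,1)^2 .$$
Assumption 2.1 holds with $\beta=0$, since $S^\star$ maps into $H^2(0,1)^2$ and $S^\star4=(1,1)$.

Expand in orthonormal cosine bases. If $b_l$ are the coefficients of $\chi_{(0,1/4)}$, then
$$\|SU\|_{\mathcal D}^2=\sum_{j,l\ge0}\frac{b_l^2\,(u_j+(-1)^lv_j)^2}{(1+\pi^2j^2+\pi^2l^2)^2}\asymp\sum_{j\ge0}\frac{u_j^2+v_j^2}{(1+j)^4},$$
where the lower bound uses $l=0,1$. Hence, $S^\star S$ maps constants to constants, $s_n\asymp n^{-2}$, and
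$$\kappa\asymp\alpha+\varepsilon^{2/3},\qquad\|SZ\|_{\mathcal D}^2+2J(Z)\ge c\kappa\|Z\|^2+\tfrac\varepsilon2\|Z\|_{H^1}^2.\tag{6.1}$$

**Theorem 6.1.** In Example 3, let $\sigma_k\to\infty$ and let the weights $\alpha_k,\varepsilon_k$ tend to zero. The following are equivalent.

1. For every target and every choice of local minimizers $U_k$ of the penalized problems, $f(U_k)\to f_0$.
2. $\sigma_k^2(\alpha_k+\varepsilon_k^{2/3})\to0$.

*Proof.* Statement 2 implies statement 1 by Theorem 5.2 and (5.3).

Conversely, assume $\sigma_k^2\kappa_k\ge c_0>0$ along a subsequence. Take $y_{\rm d}:=S(1,t)$ with $t\in(0,1]$, so that $f_0=0$. Put
$$G_1:=\|S(1,0)\|_{\mathcal D}^2=\|S(0,1)\|_{\mathcal D}^2,\qquad G_2:=\langle S(1,0),S(0,1)\rangle\in(0,G_1).$$
Among constant pairs with $v=0$, the unique minimizer of $f$ is $P:=(1+tG_2/G_1,0)$. It satisfies
$$f(P)=\tfrac{t^2}2\bigl(G_1-G_2^2/G_1\bigr)>0,\qquad\|f'(P)\|\le Ct .$$

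Let $U_k$ minimize $E_{\sigma_k}$ over the constant pairs within distance $1/2$ of $P$. Then $U_k\to P$. For large $k$, $U_k$ is stationary among constants. Since the associated $g$ is constant, it solves (2.2).

Thus, $\sigma_k|W_b(U_k)|\le Ct$ for large $k$, and $|\phi(U_k)|\le Ct/\sigma_k$. One eigenvalue of $D^2W(U_k)$ tends to $1$. By Lemma 3.1(3), the other is at least $-Ct^3\sigma_k^{-3}$.

Since $H^1(0,1)\hookrightarrow C[0,1]$, the functional $E_{\sigma_k}$ is twice continuously differentiable near $U_k$. By (6.1),
$$E_{\sigma_k}''(U_k)[Z,Z]\ge\tfrac{\varepsilon_k}2\|Z\|_{H^1}^2+\bigl(c\kappa_k-Ct^3\sigma_k^{-2}\bigr)\|Z\|^2 .$$
If $t$ is chosen with $Ct^3\le cc_0$, then $U_k$ is a strict local minimizer for large $k$. However, $f(U_k)\to f(P)>f_0$. ∎

**Remark 6.2.** The same target shows that the conclusion depends on the choice of the penalty. Let $\alpha,\varepsilon\to0$ and $\sigma\to\infty$ at arbitrary rates.

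- The minimizer $P'$ of $f+J$ on $\{v=0\}$ is constant and tends to $P$. Feasible points near $P'$ have $u\ge1/2$ and hence $v=0$. Thus, $P'$ is a strict local minimizer of (OC).
- The point $P'$ also locally minimizes $f+J+\sigma\int uv$ subject to $u,v\ge0$. Near $P'$, this objective dominates the convex functional $f+J+\frac\sigma2\int v$, with equality at $P'$. For large $\sigma$, $P'$ minimizes the latter on $\{v\ge0\}$.
- The minimizer of $f+J+\frac\sigma2\|v\|^2$ is constant and tends to $P$. It is therefore a local minimizer of $f+J+\frac\sigma2\|\min(u,v)\|^2$.

In all three cases, the objective values tend to $f(P)>0$, while the optimal value of (OC) tends to zero by Theorem 5.2.

**Remark 6.3.** The index cannot be omitted from Theorem 5.2. For $t=1$, the minimizer of $E_\sigma$ among constant pairs $(a,a)$ is stationary by symmetry. It tends to zero as $\sigma\to\infty$, and $f(0)>f_0$.

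## 7 Conclusions

Under Assumption 2.1 and for small control costs, the Fischer–Burmeister penalty method does not require global solutions of its subproblems. KKT points alone are insufficient. Second-order stationary points, however, are nearly globally optimal for $1\ll\sigma\ll\kappa^{-1/2}$, and on box domains descent preserves this as $\sigma\to\infty$. The upper end of this range is sharp for the model used in [3].

For fixed control costs, the results give an additive error bound rather than exact optimality. The exponents $\gamma$ and $\vartheta$ are not claimed to be optimal, and the constants stem from compactness arguments. Discretization errors and inexact first-order conditions are not covered.

## Appendix A: A growth lemma

The following lemma is used in the proofs of Lemmas 4.1 and 4.2.

**Lemma A.1.** Let $u\ge0$ be continuous on $\mathbb R^d$ with $\Delta u=\mu-\lambda$, where $\lambda\ge0$ and $\mu\ge0$ is a measure with $\mu\le Cu^{-2}\,\mathrm dx$ on $\{u>0\}$. Assume $\Delta(u-b)\le C$ for a bounded function $b$. Put $M(\rho):=1+\sup_{B_\rho}u$.

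1. If $\lambda>0$, then $u$ is bounded.
2. Let $\lambda=0$. If $\mu(B_\rho)\le C\rho^d(M(L\rho)/\rho^2)^s$ for some $s>1$, $L\ge1$, and all $\rho\ge1$, then $M(\rho)\le C\rho^{1/4}$ for $\rho\ge1$.

*Proof.* Let $u_\circ$ be a radial mollification of $u$ at scale one. The two differential inequalities give $|u-u_\circ|\le C$ and $|\Delta u_\circ|\le C$.

Suppose $t_j:=u(y_j)\to\infty$. By Harnack's inequality for $u_\circ$, a subsequence of $u(y_j+\sqrt{t_j}\,\cdot)/t_j$ converges locally uniformly to some $z\ge0$ with bounded Laplacian and $z(0)=1$. One has $\Delta z=-\lambda$ on $\{z>0\}$ and $\Delta z=0$ a.e. on $\{z=0\}$. Hence, $z$ is superharmonic and therefore positive, so $\Delta z=-\lambda$ everywhere. This forces $\lambda=0$ and $z\equiv1$, proving statement 1.

It also follows that $M(\rho)=o(\rho^2)$. Indeed, if $t_j\ge c|y_j|^2$, then $z$ would vanish at an accumulation point of $-y_j/\sqrt{t_j}$.

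For statement 2, let $a_j:=1+\bar u(2^j)$, where $\bar u$ denotes the spherical means. Subharmonicity gives $M(\rho)\le C(1+\bar u(2\rho))$ and $\bar u'(\rho)=c\rho^{1-d}\mu(B_\rho)$. Hence,
$$a_{j+1}\le a_j+\epsilon_ja_{j+l}$$
for a fixed $l$ and a sequence $\epsilon_j\downarrow0$. The numbers $A_j:=\sup_{i\ge0}8^{-i}a_{j+i}$ are finite and satisfy $A_{j+l}\le8^lA_j$. Thus, $A_{j+1}\le(1+8^l\epsilon_j)A_j$, and $a_j\le A_j\le C2^{j/4}$ follows. ∎
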